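# Forward-reflected-backward method with a random lag

Claude

*Autonomous unpublished manuscript*

**Abstract** The variance reduced forward-reflected-backward method (VR-FoRB) of Alacaoglu, Malitsky and Cevher owes its convergence to a reflection that lags by one iteration. We ask how long this lag should be. Let the full operator be refreshed with probability $p$, and let the lag be geometric with mean $m$. We prove that the largest mean-square stable step size is of order $\min\{p\sqrt m,1/\sqrt m\}/L$. For VR-FoRB itself it is $(1+o(1))\,p/(\sqrt2L)$ as $p\to0$. A lag of one refresh period gives the optimal complexity $O(n+\sqrt nL/\varepsilon)$ for finite-sum monotone variational inequalities, in a single loop and with general Bregman distances. In that setting, earlier methods with this complexity needed nested loops. We also prove almost sure convergence and a linear rate under strong monotonicity, and we give a variant that evaluates the full operator only once. For monotone inclusions, every lag with $m>1$ fails at every step size.

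**Keywords** Variational inequalities · Variance reduction · Reflected methods · Bregman distances · Step size thresholds

## 1 Introduction

We consider the variational inequality (VI)

$$\text{find } z^*\in\mathcal Z:\quad \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\forall z\in\mathcal Z, \tag{1}$$

where $g$ is convex and $F=\frac1n\sum_{i=1}^nF_i$ is monotone. Alacaoglu, Malitsky and Cevher [3] solve (1) by VR-FoRB:

$$z_{k+1}=\operatorname{prox}_{\tau g}\big(z_k-\tau F(w_k)-\tau(F_{i_k}(z_k)-F_{i_k}(w_{k-1}))\big).$$

The snapshot $w_{k+1}$ equals $z_{k+1}$ with probability $p$ and $w_k$ otherwise. The essential difference from loopless SVRG [10] is the index $k-1$. This lag of one iteration gives convergence under monotonicity alone, for $\tau L<(1-\sqrt{1-p})/2\approx p/4$.

Such a step size yields no gain over deterministic methods. Experiments in [3] indicate that it cannot be increased by much. In [2] it is suggested that the method may be too aggressive, and larger steps are obtained by retracting the iterate towards the snapshot. We study a parameter that these works leave fixed: *how does the admissible step size depend on the length of the lag?*

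**Contributions** We give VR-FoRB a random lag with mean $m$, where $m=1$ is the original method. Let $\tau^*(p,m)$ be its mean-square stability threshold, defined in Sect. 5. We prove

$$\frac1{48}\min\Big\{p\sqrt m,\frac1{\sqrt m}\Big\}\le L\tau^*(p,m)\le\sqrt2\min\Big\{p\sqrt m,\frac1{\sqrt m}\Big\},\qquad \lim_{p\to0}\frac{L\tau^*(p,1)}p=\frac1{\sqrt2}. \tag{2}$$

Thus, for small $p$, the step size of [3] can be enlarged by the factor $2\sqrt2$ and no further, while a longer lag raises it to order $\sqrt p/L$.

With $m=1/p=n$, we obtain a single-loop Bregman method with complexity $O(n+\sqrt nL/\varepsilon)$. Under strong monotonicity, the complexity is $O((n+\sqrt nL/\mu)\log(1/\varepsilon))$, without knowledge of $\mu$. The lag also separates VIs from monotone inclusions, for which only $m=1$ is admissible.

### 1.1 Related works

The complexity $O(n+\sqrt nL/\varepsilon)$ was obtained in [5] for matrix games and in [2] for general monotone VIs. It matches the Euclidean lower bound of [9]; see [24] for the residual criterion. The Euclidean methods of [2] are loopless. Their Bregman method uses two loops and two proximal steps per iteration, and convergence of its iterates is not established. The later Bregman methods [4, 16] also work in epochs.

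To our knowledge, the best worst-case bound for single-loop Bregman methods with equal Lipschitz constants is $O(nL/\varepsilon)$ [3, 8]. We improve it by the factor $\sqrt n$ (Table 1).

**Table 1** Variance reduced methods for monotone VIs with Bregman distances

| | Single loop | Avoids repeated full evaluations | Complexity |
|---|---|---|---|
| [2, 4, 5, 16] | ✗ | ✗ | $n+\sqrt nL/\varepsilon$ (some with logarithms) |
| [3] | ✓ | ✗ | $nL/\varepsilon$ |
| [8] | ✓ | ✓ | $nL/\varepsilon$ |
| This work | ✓ | ✓ (Sect. 4.1) | $n+\sqrt nL/\varepsilon$ |

FoRB is due to [13], and its sharp deterministic step size is studied in [18]. The stochastic versions in [20, 21] reflect through the preceding iterate. Discounted averages of past gradients serve as predictions in [19], but there the total extrapolation is one step. Here it is $m$ steps, and $m\tau$ may far exceed $1/L$. Our key lemma pairs a filtered operator sequence with an identically filtered iterate sequence, in the spirit of the multipliers of control theory [11, 23].

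### 1.2 Preliminaries and notation

Let $\mathcal Z$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $h$ be continuous and 1-strongly convex on a closed convex set $\mathcal X\supseteq\operatorname{dom}g$, with a gradient on $\mathcal X^\circ\subseteq\mathcal X$. Put

$$D(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle\ge\tfrac12\|u-z\|^2.$$

As usual, we assume that for all $z\in\mathcal X^\circ$, $t\ge0$ and $v$, the point $z_+=\operatorname{argmin}_{x\in\mathcal X}\{\langle v,x\rangle+tg(x)+D(x,z)\}$ lies in $\mathcal X^\circ$ and satisfies

$$\langle v,z_+-u\rangle+t(g(z_+)-g(u))\le D(u,z)-D(u,z_+)-D(z_+,z)\quad\forall u\in\operatorname{dom}g. \tag{3}$$

The terms with $g$ are absent when $t=0$. This property holds if $h$ is differentiable on $\mathcal X=\mathcal Z$, and for the entropy on a product of simplices with $g$ its indicator; see [22]. The *Euclidean case* is $h=\frac12\|\cdot\|_2^2$ on $\mathcal Z$.

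We use the Robbins–Siegmund lemma [17] in the following form. If nonnegative adapted sequences satisfy $\mathbb E_kU_{k+1}\le U_k+V_k$ and $\sum_k\mathbb EV_k<\infty$, then $U_k$ converges almost surely.

**Assumption 1**

- (a) $g$ is proper, convex and lower semicontinuous.
- (b) $F=\frac1n\sum_iF_i$ is monotone on $\operatorname{dom}g$.
- (c) $\frac1n\sum_i\|F_i(x)-F_i(y)\|_*^2\le L^2\|x-y\|^2$ for $x,y\in\operatorname{dom}g$.
- (d) The solution set $\mathcal Z^*$ of (1) is nonempty.

## 2 Algorithm

For $m\ge1$, with the convention $0^0=1$, set

$$q=1/m,\qquad r=1-q,\qquad a_j=\mathbb P(J=j)=qr^j\ \ (j\ge0),\qquad c_k=1+\mathbb P(J\ge k)=1+r^k.$$

The variable $J$ is added to the unit lag of VR-FoRB, so the total lag has mean $m$.

**Algorithm 1** VR-FoRB with a random lag

1. **Input:** $p\in(0,1]$, $m\ge1$, $\tau>0$, and $z_0=w_0=w_{-1}\in\operatorname{dom}g\cap\mathcal X^\circ$
2. **for** $k=0,1,\dots$ **do**
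3. &emsp; Draw $i_k\in\{1,\dots,n\}$ uniformly and, independently, a copy $J_k$ of $J$
4. &emsp; $x_k=z_{k-J_k}$ if $J_k<k$, and $x_k=w_{k-1}$ otherwise
5. &emsp; $d_k=2F_{i_k}(z_k)-F_{i_k}(x_k)-F_{i_k}(w_{k-1})$
6. &emsp; $z_{k+1}=\operatorname{argmin}_z\{\tau\langle c_{k+1}F(w_k)+d_k,z\rangle+\tau c_{k+1}g(z)+D(z,z_k)\}$
7. &emsp; $w_{k+1}=z_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise
8. **end for**

For $m=1$ we have $x_k=z_k$ and $c_{k+1}=1$, which is exactly VR-FoRB. The factors $c_k\downarrow1$ compensate for the missing history at the start. An iteration costs one proximal step and, on average, $3+pn$ component evaluations. If the lags are drawn in advance, at most $\sum_{t\ge1}\mathbb P(J\ge t)=m-1$ old iterates must be stored on average. Section 4.2 removes this storage.

The heuristic behind (2) is as follows. On a slow rotation with steps of length $s$, the reflection reduces the squared distance to the solution by about $(2m-1)s^2$. Sampling adds about $\tau^2L^2(1/p+m)^2s^2$. The difficulty is to show that a long lag remains harmless for fast, nonlinear and constrained dynamics.

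## 3 Convergence analysis

Let $\chi_k\in\{0,1\}$ be the coin that sets $w_k=z_k$; the value of $\chi_0$ is immaterial. Let $\mathbb E_k$ denote expectation given $(i_l,J_l,\chi_l)_{l<k}$, which determine $z_k$ and $w_{k-1}$. Write $\Delta_k=z_{k+1}-z_k$, $\delta_k=z_k-w_{k-1}$, and

$$R_k=2F(z_k)-\sum_{j=1}^ka_{k-j}F(z_j),\qquad e_k=\mathbb E_kd_k=R_k-c_kF(w_{k-1}),\qquad\xi_k=d_k-e_k. \tag{4}$$

The direction in step 6 is therefore $R_{k+1}-e_{k+1}+d_k$. For $u\in\operatorname{dom}g$ define

$$\bar z_k=r^ku+\sum_{j=1}^ka_{k-j}z_j,\qquad b_k=z_k-\bar z_k,\qquad y_k=z_k-u+b_k,$$

$$W_k=r^kD(u,z_k)+\sum_{j=1}^ka_{k-j}D(z_j,z_k),$$

$$\Theta_k=\langle F(z_k),z_k-u\rangle+g(z_k)-g(u),\qquad\bar\Theta_k=\sum_{j=1}^ka_{k-j}\Theta_j.$$

Convexity gives $\|b_k\|^2\le2W_k$. Finally, let

$$M_{jl}=\langle F(z_j)-F(z_l),z_j-z_l\rangle\ge0,\qquad \beta_k=\sum_{1\le j<l\le k}a_{k-j}a_{k-l}M_{jl}.$$

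The first lemma uses no Lipschitz constant. This is what permits long lags.

**Lemma 3.1** *For $k\ge1$, let $\gamma_k=2(g(z_k)-g(u))-\sum_{j=1}^ka_{k-j}(g(z_j)-g(u))$. Then*

$$\langle R_k,y_k\rangle+c_k\gamma_k\ge c_k(2\Theta_k-\bar\Theta_k)+\frac rq(\beta_k-r\beta_{k-1}).$$

*Proof* For real numbers $t_j$ with sum $c$, expanding $M_{jl}$ gives

$$\Big\langle\sum_jt_jF(z_j),\sum_jt_j(z_j-u)\Big\rangle=c\sum_jt_j\langle F(z_j),z_j-u\rangle-\sum_{j<l}t_jt_lM_{jl}. \tag{5}$$

Take $t_k=2-a_0$ and $t_j=-a_{k-j}$ for $1\le j<k$. Then $c=c_k$ and the left side is $\langle R_k,y_k\rangle$. With $\alpha_k=\sum_{j=1}^{k-1}a_{k-j}M_{jk}\ge0$, we obtain

$$\langle R_k,y_k\rangle+c_k\gamma_k=c_k(2\Theta_k-\bar\Theta_k)+2\alpha_k-\beta_k.$$

Since $\beta_k=r^2\beta_{k-1}+q\alpha_k$, we have $2\alpha_k-\beta_k\ge\alpha_k-\beta_k=\frac rq(\beta_k-r\beta_{k-1})$. ∎

**Lemma 3.2** *Let $\Phi_k=D(u,z_k)+W_k+\tau\frac rq\beta_k-\tau\langle e_k,y_k\rangle$. For every $\tau>0$ and $u\in\operatorname{dom}g$,*

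$$\begin{aligned}\Phi_{k+1}+\tau c_{k+1}(2\Theta_{k+1}-\bar\Theta_{k+1})\le\Phi_k&-\tfrac{3q}4W_k-\tau r\beta_k-\tfrac14\|\Delta_k\|^2\\&+3\tau^2\|d_k\|_*^2-\tau\langle\xi_k,y_k\rangle.\end{aligned} \tag{6}$$

*Proof* Apply (3) to step 6, at $u$ with weight $c_{k+1}$ and at each $z_j$, $1\le j\le k$, with weight $a_{k+1-j}=ra_{k-j}$. The weights sum to $1+r$. Adding the inequalities gives

$$\begin{aligned}&\tau\langle R_{k+1}-e_{k+1}+d_k,y_{k+1}\rangle+\tau c_{k+1}\gamma_{k+1}\\&\qquad\le D(u,z_k)+rW_k-D(u,z_{k+1})-W_{k+1}-\tfrac{1+r}2\|\Delta_k\|^2.\end{aligned}$$

From $b_{k+1}=r(b_k+\Delta_k)$ we get $y_{k+1}=y_k+(1+r)\Delta_k-qb_k$. By Young's inequality,

$$-\tau\langle d_k,y_{k+1}\rangle\le-\tau\langle d_k,y_k\rangle+(1+r+2q)\tau^2\|d_k\|_*^2+\tfrac{1+r}4\|\Delta_k\|^2+\tfrac q8\|b_k\|^2.$$

It remains to use $1+r+2q\le3$, $\|b_k\|^2\le2W_k$, $d_k=e_k+\xi_k$ and Lemma 3.1. ∎

### 3.1 Convergence of the iterates

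Throughout Sects. 3 and 4, the step size satisfies

$$\tau\le\frac{\sqrt\sigma}{48L},\qquad\sigma=\min\{p^2/q,\ q\}=\min\{p^2m,\ 1/m\}. \tag{7}$$

Take $u=z^*\in\mathcal Z^*$, so that $\Theta_k\ge0$. Put $\nu=\frac\sigma{24p}\le\frac1{24}$, $\kappa=\frac3{2q}-1$, $D_k=D(z^*,z_k)$, and

$$S_k=\|\bar z_k-w_{k-1}\|^2,\qquad N_k=W_k+\tau\tfrac rq\beta_k+\tau\kappa c_k\bar\Theta_k,\qquad\Psi_k=D_k+N_k+\nu S_k-\tau\langle e_k,y_k\rangle.$$

**Lemma 3.3** *Under Assumption 1 and (7),*

$$\mathbb E_k\big[\Psi_{k+1}+\tfrac\tau2\Theta_{k+1}+\tfrac1{12}\|\Delta_k\|^2\big]\le\Psi_k-\tfrac q5N_k-\tfrac{p\nu}4S_k, \tag{8}$$

$$\tfrac13(D_k+N_k+\nu S_k)\le\Psi_k\le\tfrac53(D_k+N_k+\nu S_k), \tag{9}$$

$$\tau^2\sum_{k\ge0}\mathbb E\|d_k\|_*^2\le\tfrac13\Psi_0\le\tfrac{25}{36}D_0. \tag{10}$$

*Proof* We have $\mathbb E_k\|z_k-x_k\|^2\le2W_k+\|\delta_k\|^2$ and $\|\delta_k\|^2\le2S_k+4W_k$. Hence

$$\tau^2\mathbb E_k\|d_k\|_*^2\le2\tau^2L^2\big(\|\delta_k\|^2+\mathbb E_k\|z_k-x_k\|^2\big)\le\tau^2L^2(8S_k+20W_k)\le\tfrac{p\nu}{12}S_k+\tfrac q{100}W_k. \tag{11}$$

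Next, $\bar z_{k+1}-w_k=(\bar z_k-w_k)+q(z_{k+1}-\bar z_k)$ and $\mathbb E_k\|\bar z_k-w_k\|^2=(1-p)S_k+p\|b_k\|^2$. The inequality $\|x+y\|^2\le\frac1{1-p/2}\|x\|^2+\frac2p\|y\|^2$ then yields

$$\mathbb E_kS_{k+1}\le(1-\tfrac p2)S_k+2p\|b_k\|^2+\tfrac{2q^2}p\mathbb E_k\|z_{k+1}-\bar z_k\|^2. \tag{12}$$

Using $\|z_{k+1}-\bar z_k\|^2\le2\|\Delta_k\|^2+4W_k$, $\sigma\le q$ and $\sigma q^2/p^2\le q$, we deduce

$$\nu\mathbb E_kS_{k+1}\le(1-\tfrac p2)\nu S_k+\tfrac q2W_k+\tfrac16\mathbb E_k\|\Delta_k\|^2. \tag{13}$$

The recursion $\bar\Theta_{k+1}=r\bar\Theta_k+q\Theta_{k+1}$ gives

$$2\Theta_{k+1}-\bar\Theta_{k+1}=\tfrac12\Theta_{k+1}+\kappa\bar\Theta_{k+1}-(\kappa-\tfrac12)\bar\Theta_k,\qquad 0\le\kappa-\tfrac12\le(1-\tfrac q3)\kappa.$$

Insert this in (6), use $1\le c_{k+1}\le c_k$, and take $\mathbb E_k$. Applying (11) and adding (13) proves (8).

By Young's inequality and (11),

$$\tau|\langle e_k,y_k\rangle|\le2\tau^2\|e_k\|_*^2+\tfrac12(D_k+W_k)\le\tfrac23(D_k+N_k+\nu S_k),$$

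which is (9). Finally, $\Psi_0=2D_0+\nu\|z^*-z_0\|^2\le\frac{25}{12}D_0$. Summing (8) and comparing with (11) gives (10). ∎

**Theorem 3.1** *Let Assumption 1 and (7) hold, and let $h$ be continuously differentiable on $\mathcal X=\mathcal Z$. Then $z_k$ converges almost surely to a point of $\mathcal Z^*$.*

*Proof* By Lemma 3.3, almost surely $\Psi_k$ converges, $(z_k)$ is bounded, and $N_k,S_k,\Delta_k,d_k$ tend to zero. Hence $e_k\to0$, $\|z_k-w_k\|\le\|\delta_k\|\to0$, and $D(z^*,z_k)$ converges.

As in [6], apply this to a countable dense subset of $\mathcal Z^*$. Since $(\nabla h(z_k))$ is bounded, the functions $D(\cdot,z_k)$ are equicontinuous. So, on one event of probability one, $D(z^*,z_k)$ converges for all $z^*\in\mathcal Z^*$.

On this event let $\tilde z$ be a cluster point. For step 6, the right side of (3) equals $\langle\nabla h(z_{k+1})-\nabla h(z_k),u-z_{k+1}\rangle$, which tends to zero. Lower semicontinuity of $g$ and Lipschitz continuity of $F$ now give $\tilde z\in\mathcal Z^*$. The convergent sequence $D(\tilde z,z_k)$ tends to zero along a subsequence, so $z_k\to\tilde z$. ∎

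### 3.2 Convergence rate for the general case

For a bounded set $\mathcal C\subseteq\operatorname{dom}g$, we use the restricted gap function [15]

$$G_{\mathcal C}(z)=\sup_{u\in\mathcal C}\{\langle F(u),z-u\rangle+g(z)-g(u)\}.$$

Let $z_K^{av}$ be the average of $z_1,\dots,z_K$ with weights proportional to

$$\lambda_j=2c_j-\sum_{k=j}^Ka_{k-j}c_k\ge c_j\ge1.$$

It can be updated online, since $\sum_j\lambda_jz_j=\sum_{k=1}^Kc_k\big(2z_k-\sum_{j=1}^ka_{k-j}z_j\big)$ and $\sum_j\lambda_j=\sum_{k=1}^Kc_k^2$.

**Theorem 3.2** *Under Assumption 1 and (7), for every $z^*\in\mathcal Z^*$,*

$$\mathbb E\,G_{\mathcal C}(z_K^{av})\le\frac1{\tau K}\Big(3\sup_{u\in\mathcal C}D(u,z_0)+8D(z^*,z_0)\Big). \tag{14}$$

*Proof* For any $u$, we have $\Phi_0=2D(u,z_0)$, and Young's inequality gives $\Phi_K\ge-\tau^2\|e_K\|_*^2$. Summing (6) yields

$$\tau\sum_{j=1}^K\lambda_j\Theta_j\le2D(u,z_0)+\tau^2\|e_K\|_*^2+\sum_{k<K}\big(3\tau^2\|d_k\|_*^2-\tau\langle\xi_k,y_k\rangle\big). \tag{15}$$

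We treat the last term with the auxiliary sequence of [14]. Let $\hat z_0=z_0$ and $\hat z_{k+1}=\operatorname{argmin}_{x\in\mathcal X}\{D(x,\hat z_k)-\tau c_k\langle\xi_k,x\rangle\}$. By (3) and $c_k\le2$,

$$\sum_{k<K}\tau c_k\langle\xi_k,u-\hat z_k\rangle\le D(u,z_0)+2\tau^2\sum_{k<K}\|\xi_k\|_*^2.$$

The vector $y_k+c_k(u-\hat z_k)$ does not depend on $u$ and is determined by the past. Its pairing with $\xi_k$ therefore has mean zero. Also $\mathbb E\|\xi_k\|_*^2\le4\mathbb E\|d_k\|_*^2$.

Take the supremum over $u\in\mathcal C$ in (15), and then the expectation. The right side is at most $3\sup_{\mathcal C}D(u,z_0)+11\tau^2\sum_k\mathbb E\|d_k\|_*^2$, which we bound by (10). By monotonicity and Jensen's inequality, the left side is at least $\tau(\sum_j\lambda_j)\,\mathbb EG_{\mathcal C}(z_K^{av})$. Since $\sum_j\lambda_j\ge K$, the claim follows. ∎

**Corollary 3.1** *Let $p=1/n$, $m=n$ and $\tau=1/(48L\sqrt n)$. If $\mathcal C$ contains a solution, then $\mathbb EG_{\mathcal C}\le\varepsilon$ is reached after $O(n+\sqrt nL\sup_{\mathcal C}D(u,z_0)/\varepsilon)$ component evaluations in expectation.*

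### 3.3 Convergence rate for the strongly monotone case

**Theorem 3.3** *Let Assumption 1 and (7) hold. Suppose that $\langle F(x)-F(y),x-y\rangle\ge\mu D(x,y)$ for all $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}g\cap\mathcal X^\circ$, where $\mu>0$. Then*

$$\mathbb ED(z^*,z_k)\le7\Big(1-\min\Big\{\frac{\tau\mu}4,\frac p8,\frac1{10m}\Big\}\Big)^kD(z^*,z_0).$$

*Proof* We may assume that $\operatorname{dom}g$ is not a singleton. Then $\mu\le2L$, so $\tau\mu/2\le1/48$. Let $\Psi_k'=\Psi_k+\frac{\tau\mu}2D_k$. Since $\Theta_{k+1}\ge\mu D_{k+1}$, inequality (8) gives

$$\mathbb E_k\Psi'_{k+1}\le\Psi'_k-\tfrac{\tau\mu}2D_k-\tfrac q5N_k-\tfrac{p\nu}4S_k.$$

By (9), $\frac13D_k\le\Psi_k'\le2(D_k+N_k+\nu S_k)$. Since $\Psi'_0\le\frac73D_0$, iterating proves the claim. ∎

The parameters of Corollary 3.1 do not involve $\mu$, and they give the complexity $O((n+\sqrt nL/\mu)\log(1/\varepsilon))$.

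## 4 Extensions

### 4.1 Removing the full evaluations

Since nothing is retracted towards the snapshot, it can be replaced by a table, as in SAGA [7]. Let $w_{-1}^i=z_0$ for all $i$. Set $w_k^i=z_k$ if $i=i_k$, and $w_k^i=w_{k-1}^i$ otherwise. In Algorithm 1, replace $w_{k-1}$ by $w_{k-1}^{i_k}$ and $F(w_k)$ by $\frac1n\sum_iF_i(w_k^i)$, and drop step 7. After initialization, each iteration evaluates only $F_{i_k}(z_k)$ and $F_{i_k}(x_k)$.

**Theorem 4.1** *If every $F_i$ is $L$-Lipschitz, then Theorems 3.1–3.3 and Corollary 3.1 hold for this variant with $p=1/n$.*

The proofs for Sects. 4 and 5 are in the appendix.

### 4.2 Constant memory

If $F$ is affine, as in bilinear games, step 4 can be replaced by the running average $x_k=r^kw_{k-1}+\sum_{j=1}^ka_{k-j}z_j$. Then (4) is unchanged and (11) holds by convexity, so all of Sect. 3 applies.

For nonlinear $F$ we can average the reflected directions instead, provided that we include the subgradients of $g$. Let $d_k=F_{i_k}(z_k)-F_{i_k}(w_{k-1})$ and $\theta_0=\nabla h(z_0)$, keep step 7, and iterate

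$$\begin{aligned}z_{k+1}&=\operatorname{argmin}_z\{\tau\langle F(w_k)+d_k,z\rangle+\tau g(z)+h(z)-\langle r\nabla h(z_k)+q\theta_k,z\rangle\},\\ \theta_{k+1}&=r\theta_k+q\nabla h(z_{k+1}).\end{aligned} \tag{16}$$

For differentiable $h$, eliminating $\theta_k$ displays the lag:

$$\nabla h(z_{k+1})=\nabla h(z_k)-\tau\Big(U_k-q\sum_{j<k}r^{2(k-j)-1}U_j\Big),\qquad U_k\in F(w_k)+d_k+\partial g(z_{k+1}).$$

In the form (16), this is the retraction of [2], directed at a running average as in [12]. A related identity between reflection and averaging appears in [1].

**Theorem 4.2** *Under Assumption 1 and (7), the iterates of (16) satisfy (14) with $z_K^{av}=\frac1K\sum_{k=1}^Kz_k$.*

## 5 Tightness of the step size

We now work in the Euclidean case. Let $\tau^*(p,m)$ be the supremum of all $t$ such that Algorithm 1 satisfies $\sup_k\mathbb E\|z_k\|^2<\infty$ whenever $\tau\le t$ and Assumption 1 holds.

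The next theorem allows any lag distribution, with $c_k=1+\mathbb P(J\ge k)$. It also covers inclusions $0\in(A+F)(z)$ with $A$ maximally monotone. For these, step 6 uses the resolvent of $\tau c_{k+1}A$.

**Theorem 5.1** *Let $J$ be any nonnegative integer random variable with mean $m-1$. Let $T$ be independent of $J$, with $\mathbb P(T=t)=p(1-p)^{t-1}$ for $t\ge1$. In each of the following cases there is a problem in $\mathbb R^2$, with two $L$-Lipschitz components, on which $\limsup_k(\mathbb E\|z_k\|^2)^{1/k}>1$.*

- *(i) $\tau^2L^2\,\mathbb E(T+J)^2>2m-1$. The problem is an unconstrained bilinear game.*
- *(ii) $m>1$ and $\tau>0$ is arbitrary. The problem is a linear monotone inclusion.*

For VR-FoRB, (i) reads $\tau L>p/\sqrt{2-p}$. This bound is asymptotically exact.

**Theorem 5.2** *For every $\gamma\in(0,1/\sqrt2)$ there is $p_0>0$, depending only on $\gamma$, with the following property. If Assumption 1 holds, $m=1$, $p\le p_0$ and $\tau L\le\gamma p$, then $\sup_k\mathbb E\|z_k\|^2<\infty$ and $z_k$ converges almost surely to a solution.*

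**Corollary 5.1** *Both statements in (2) hold.*

*Proof* The lower bound follows from Lemma 3.3. The upper bound follows from Theorem 5.1(i), because $\mathbb E(T+J)\ge\max\{1/p,m\}$. The limit follows from Theorems 5.1(i) and 5.2. ∎

**Remark 5.1** The distribution of the lag matters. Let $J\equiv j_0\ge3$ and $p\le1/10$, and take $F(z)=\mathrm i\omega z$ on $\mathbb C$. For $k>j_0$, the recursion for $(\mathbb Ez_k,\mathbb Ew_k)$ has the mode $\lambda^k$ when

$$\tau\omega=\frac{\mathrm i(\lambda-1)}{2-\lambda^{-j_0}+p(\lambda-1)/(\lambda-1+p)}.$$

For $|\lambda|\ge1$, the last term in the denominator has modulus at most $2p$. At $\lambda=e^{-\mathrm it}$, the imaginary part of the right side is positive for $t=\pi/(2j_0)$ and negative for $t=3\pi/(2j_0)$. It therefore vanishes on an arc of radius slightly above 1, where the right side has modulus less than $6/j_0$. So a growing mode exists once $\tau L\ge6/j_0$. Together with Theorem 5.1(i), this limits fixed lags to $\tau L=O(p^{2/3})$.

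## 6 Conclusion

The small step size of VR-FoRB is caused by its short lag. A geometric lag of one refresh period gives the optimal complexity in a single loop, in general Bregman geometry.

We have not optimized the constant 48, and the exact constant for $m>1$ remains open. Our divergence results concern the mean square, so the almost sure threshold could be larger. For the entropy, the rates of Sect. 3 apply, but Theorem 3.1 does not.

## 7 Appendix

### 7.1 Proofs for Sect. 4

*Proof of Theorem 4.1* We now have $e_k=R_k-\frac{c_k}n\sum_iF_i(w_{k-1}^i)$. The direction is still $R_{k+1}-e_{k+1}+d_k$, so Lemma 3.2 holds.

Replace $S_k$ and $\|\delta_k\|^2$ by the averages over $i$ of $\|\bar z_k-w_{k-1}^i\|^2$ and $\|z_k-w_{k-1}^i\|^2$. Lipschitz continuity of each $F_i$ gives (11). Each entry is refreshed with conditional probability $1/n$, and the proof of (12) does not use independence between the refresh and $z_{k+1}$. Thus (12) holds entry by entry. The remaining arguments are unchanged. ∎

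*Proof of Theorem 4.2* Put $z_j=z_0$ for $j<0$, and let sums run over all integers $j\le k$. In this proof, $\bar z_k=\sum a_{k-j}z_j$ and $e_k=F(z_k)-F(w_{k-1})$. Let

$$\Phi_k=rD(u,z_k)+\sum a_{k-j}D(u,z_j)-\tau\langle e_k,z_k-u\rangle\ge-\tfrac{\tau^2}2\|e_k\|_*^2.$$

Up to a constant, the last two terms of the objective in (16) equal $\Omega_k(z)=rD(z,z_k)+q\sum a_{k-j}D(z,z_j)$. Hence (3) gives

$$\tau\Theta_{k+1}+\tau\langle d_k-e_{k+1},z_{k+1}-u\rangle\le\Omega_k(u)-D(u,z_{k+1})-\Omega_k(z_{k+1}).$$

Since $r+q^2\ge\frac34$, we have $\Omega_k(z_{k+1})\ge\max\{\frac38\|\Delta_k\|^2,\frac q2\|z_{k+1}-\bar z_k\|^2\}$. Averaging these two bounds and applying Young's inequality yields

$$\Phi_{k+1}+\tau\Theta_{k+1}\le\Phi_k-\tfrac q4\|z_{k+1}-\bar z_k\|^2+\tfrac43\tau^2\|d_k\|_*^2-\tau\langle\xi_k,z_k-u\rangle. \tag{17}$$

Let $P=\sum_{k=0}^{K-1}\mathbb E\|z_{k+1}-\bar z_k\|^2$ and $H=\tau^2\sum_{k=0}^K\mathbb E\|d_k\|_*^2$. Inequality (12) still holds, now with $S_0=0$, $b_0=0$ and $\|b_{k+1}\|\le\|z_{k+1}-\bar z_k\|$. It gives $\sum_{k=0}^K\mathbb ES_k\le8qP/\sigma$, and so $H\le18\tau^2L^2qP/\sigma\le qP/128$.

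Summing (17) at $u=z^*$ gives $\frac q4P\le2D_0+\frac43H$. Therefore $H\le D_0/15$. Now sum (17) for general $u$, and use the auxiliary sequence of Theorem 3.2 with $c_k$ replaced by 1. This bounds $\tau K\,\mathbb EG_{\mathcal C}(z_K^{av})$ by $3\sup_{\mathcal C}D(u,z_0)+\frac{10}3H$. ∎

### 7.2 Proof of Theorem 5.1

Identify $\mathbb R^2$ with $\mathbb C$ and take $z_0\neq0$. Let $\vartheta=1$ in case (i) and $\vartheta=-1/(m-1)$ in case (ii). For small $\omega>0$ put $L'=L-|\vartheta|\omega$ and

$$F_{1,2}(z)=\mathrm i(\vartheta\omega\pm L')z,\qquad A(z)=\mathrm i(1-\vartheta)\omega z.$$

In case (i), $A=0$ and the problem is a bilinear game. With $s_k=2z_k-x_k-w_{k-1}$, the update is

$$\Delta_k=-\mathrm i\tau\omega f_k\mp\mathrm i\tau L's_k,\qquad f_k=c_{k+1}\big((1-\vartheta)z_{k+1}+\vartheta w_k\big)+\vartheta s_k, \tag{18}$$

where $i_k$ determines the sign.

Let $\rho=1-\omega^3$ and $\|v\|_\rho^2=\sum_{k\ge0}\rho^k\mathbb E|v_k|^2$. It suffices to show that $Z=\|z\|_\rho$ is infinite for small $\omega$. Suppose instead that $Z<\infty$ along a sequence $\omega\to0$. All asymptotic notation refers to this sequence.

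*Step 1: an energy identity.* Put

$$P_k=\sum_{j=1}^k\mathbb P(J>k-j)z_j,\qquad u_k=z_k-\tau e_k+\tau F(P_k),\qquad z_k'=(\vartheta+c_k(1-\vartheta))z_k.$$

Formula (4) holds for any lag distribution, and $R_{k+1}=F(z_{k+1}+P_{k+1}-P_k)$. Hence

$$u_{k+1}+\mathrm i\tau\omega z'_{k+1}=u_k-\tau\xi_k.$$

Take the expected squared modulus, multiply by $\rho^{k+1}$, and sum over $k$. We use $\langle\mathrm iz_k',z_k\rangle=0$, $e_k=\mathrm i\vartheta\omega\,\mathbb E_ks_k$ and $\mathbb E|\xi_k|^2\ge L'^2\mathbb E|s_k|^2$. The result is

$$|z_0|^2+\rho\tau^2L'^2\|s\|_\rho^2\le\omega^3\|u\|_\rho^2+\tau^2\omega^2\sum_{k\ge1}\rho^k\,\mathbb E\langle z_k',z_k'+2\vartheta(P_k-s_k)\rangle. \tag{19}$$

All series converge. Indeed, $\mathbb E|w_k|^2=p\mathbb E|z_k|^2+(1-p)\mathbb E|w_{k-1}|^2$ and $\sum_{j\ge0}\mathbb P(J>j)=m-1$, so $w,x,s,P,u,f$ all have norm $O(Z)$.

*Step 2: an upper bound on $s$.* By (19) and then (18),

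$$|z_0|+\|s\|_\rho+\|\Delta\|_\rho=O(\omega Z).$$

This has three consequences.

- Every fixed shift of $z$, padded with zeros, differs from $z$ by $O(\omega Z)$. By dominated convergence, $\|P-(m-1)z\|_\rho=o(Z)$.
- For each fixed $k$, $\mathbb E|z_k|^2=O(\omega^2Z^2)$. Since $c_k\to1$, the sequence $(c_k-1)z_k$ has norm $o(Z)$.
- Since $\delta_{k+1}=\Delta_k+(1-\chi_k)\delta_k$, we have $\|z-w\|_\rho\le\|\delta\|_\rho\le\|\Delta\|_\rho/(1-\sqrt{1-p})=O(\omega Z)$.

Thus $z'-z$ and $f-z$ have norm $o(Z)$, and (19) gives

$$L^2\|s\|_\rho^2\le\big(1+2\vartheta(m-1)+o(1)\big)\omega^2Z^2. \tag{20}$$

*Step 3: a lower bound on $s$.* Fix an integer $N$ and let $k>N$. Let $k-T_k$ be the last refresh time before $k$, and let $B_k=\{T_k\le N,\ J_k\le N\}$. On $B_k$,

$$s_k=\sum_{l=k-T_k}^{k-1}\Delta_l+\sum_{l=k-J_k}^{k-1}\Delta_l.$$

Let $\mathcal G_k$ be generated by all coins, all lags, and the indices $i_l$ with $l<k-N$. For $l\ge k-N$, the term $\mp\mathrm i\tau L's_l$ in (18) has mean zero given $\mathcal G_k$. Therefore

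$$\mathbf 1_{B_k}\mathbb E[s_k\mid\mathcal G_k]=-\mathrm i\tau\omega\mathbf 1_{B_k}(T_k+J_k)z_{k-N}+\eta_k,\qquad|\eta_k|\le2\tau\omega\sum_{l=k-N}^{k-1}\mathbb E\big[|f_l-z_{k-N}|\mid\mathcal G_k\big].$$

By Step 2, $\|\eta\|_\rho=o(\omega Z)$. The factor $\mathbf 1_{B_k}(T_k+J_k)$ depends only on $J_k$ and $\chi_{k-N},\dots,\chi_{k-1}$, so it is independent of $z_{k-N}$. Jensen's inequality gives

$$\|s\|_\rho^2\ge\big(\mathbb E[(T+J)^2\mathbf 1_{\{T,J\le N\}}]-o(1)\big)\tau^2\omega^2Z^2.$$

Compare with (20), let $\omega\to0$, and then let $N\to\infty$. We obtain

$$\tau^2L^2\,\mathbb E(T+J)^2\le1+2\vartheta(m-1).$$

The right side is $2m-1$ in case (i) and $-1$ in case (ii). Both are contradictions. ∎

### 7.3 Proof of Theorem 5.2

The idea is that, for small $p$, the trajectory is almost independent of the recent coins. Let $\ell=\tau L\le\gamma p$ and $p\le\frac12$. Here $e_k=F(z_k)-F(w_{k-1})$. Fix $K$, write $\|v\|_K^2=\sum_{k=0}^K\mathbb E\|v_k\|^2$, and put $X=\|\delta\|_K$. We show that $X$ stays bounded as $K\to\infty$.

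*Step 1: comparison with the proximal point method.* Let $(v_k)_{k\ge j}$ satisfy $v_k-v_{k+1}\in\tau(F+\partial g)(v_{k+1})$, with $v_j=z^*$ or $v_j=z_j$. This sequence exists by the contraction principle, since $\ell<1$. The iterates satisfy

$$z_k-z_{k+1}+\tau e_{k+1}-\tau d_k\in\tau(F+\partial g)(z_{k+1}).$$

With $\eta_k=z_k-v_k$, monotonicity gives $\langle\eta_k-\eta_{k+1}+\tau e_{k+1}-\tau d_k,\eta_{k+1}\rangle\ge0$. Define

$$\Gamma_k=\|\eta_k\|^2-2\tau\langle e_k,\eta_k\rangle+\ell^2\|\delta_k\|^2\ge\|\eta_k-\tau e_k\|^2.$$

Expanding the inner product yields

$$\mathbb E_k\big[\Gamma_{k+1}+\|\eta_{k+1}-\eta_k+\tau d_k\|^2\big]\le\Gamma_k+\ell^2\mathbb E_k\|\delta_{k+1}\|^2. \tag{21}$$

The choices $v_0=z^*$ and $v_j=z_j$ give, respectively,

$$V^2:=\sum_{k<K}\mathbb E\|\Delta_k+\tau d_k\|^2\le\|z_0-z^*\|^2+\ell^2X^2, \tag{22}$$

$$\mathbb E\|z_t-\mathbb E_jz_t\|^2\le\mathbb E\|\eta_t\|^2\le4\ell^2\sum_{s=j}^t\mathbb E\|\delta_s\|^2\qquad(t\ge j). \tag{23}$$

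*Step 2: decorrelation.* For $\phi\in\{\mathrm{id},F/L\}$, let $\tilde\phi_0=\phi(z_0)$ and $\tilde\phi_{k+1}=(1-p)\tilde\phi_k+p\phi(z_k)$. Write $\tilde z_k$ and $\tilde F_k$ for the corresponding averages of $z_k$ and $F(z_k)$. The sequence $Q_k^\phi=\phi(w_{k-1})-\tilde\phi_k$ satisfies

$$Q_0^\phi=0,\qquad Q_{k+1}^\phi=(1-p)Q_k^\phi+(\chi_k-p)\big(\phi(z_k)-\phi(w_{k-1})\big).$$

Consequently $\mathbb E_jQ_k^\phi=(1-p)^{k-j}Q_j^\phi$ and $\|Q^\phi\|_K^2\le\frac{1-p}{2-p}X^2\le\frac12X^2$.

Let $\zeta_k=z_k-\tilde z_k=\delta_k+Q_k^{\mathrm{id}}$ and $Y=\|\zeta\|_K\le2X$. Put $N=\lceil p^{-3/2}\rceil$ and $j=\max\{k-N,0\}$. Since $\tilde z_k$ is a convex combination of $z_0,\dots,z_k$, (23) implies

$$\mathbb E\|\zeta_k-\mathbb E_j\zeta_k\|^2\le16\ell^2\sum_{s=j}^k\mathbb E\|\delta_s\|^2.$$

We have $\mathbb E\langle Q_k^\phi,\zeta_k\rangle=\mathbb E\langle Q_k^\phi,\zeta_k-\mathbb E_j\zeta_k\rangle+\mathbb E\langle\mathbb E_jQ_k^\phi,\zeta_k\rangle$. By the Cauchy–Schwarz inequality,

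$$\sum_{k=0}^K|\mathbb E\langle Q_k^\phi,\zeta_k\rangle|\le\epsilon_pX^2,\qquad\epsilon_p=4p\sqrt{N+1}+2(1-p)^N. \tag{24}$$

Note that $\epsilon_p\to0$ as $p\to0$. Expanding $X^2=\|\zeta-Q^{\mathrm{id}}\|_K^2$ now gives

$$Y^2\ge(\tfrac12-2\epsilon_p)X^2. \tag{25}$$

*Step 3: testing against $\zeta_k$.* Let $\pi_j$ be the weights of $\tilde z_k$, and put $\alpha_k'=\sum_j\pi_jM_{jk}$ and $\beta_k'=\sum_{j<l}\pi_j\pi_lM_{jl}$. Identity (5) with $c=0$ gives

$$\langle F(z_k)-\tilde F_k,\zeta_k\rangle=\alpha_k'-\beta_k'.$$

Moreover, $\beta_0'=0$ and

$$\beta'_{k+1}=(1-p)^2\beta'_k+p(1-p)\alpha'_k\le\beta_k'+p(1-p)(\alpha_k'-\beta_k').$$

Hence $\sum_{k<K}(\alpha_k'-\beta_k')\ge0$. Since $e_k=F(z_k)-\tilde F_k-LQ_k^{F/L}$, (24) yields

$$\tau\sum_{k<K}\mathbb E\langle d_k,\zeta_k\rangle\ge-p\epsilon_pX^2.$$

Next, $\zeta_0=0$ and $\zeta_{k+1}=(1-p)\zeta_k+\Delta_k$, so

$$\langle\Delta_k,\zeta_k\rangle=p\|\zeta_k\|^2+\tfrac12\big(\|\zeta_{k+1}\|^2-\|\zeta_k\|^2\big)-\tfrac12\|\Delta_k-p\zeta_k\|^2.$$

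Summing and adding the previous bound gives

$$VY\ge\sum_{k<K}\mathbb E\langle\Delta_k+\tau d_k,\zeta_k\rangle\ge pY^2-p\epsilon_pX^2-\tfrac12(V+3pX)^2. \tag{26}$$

*Step 4: conclusion.* Suppose that $X\to\infty$ as $K\to\infty$, and let $y$ be a limit point of $Y/X$. By (22), $\limsup V/X\le\gamma p$. Dividing (26) by $pX^2$ and using (25), we find

$$y(y-\gamma)\le\epsilon_p+8p,\qquad y^2\ge\tfrac12-2\epsilon_p.$$

Since $\gamma<1/\sqrt2$, this is impossible for $p\le p_0(\gamma)$.

Thus $\sum_k\mathbb E\|\delta_k\|^2<\infty$. Apply (21) with $v_k\equiv z^*$. It shows that $\mathbb E\|z_k\|^2$ is bounded and, by the Robbins–Siegmund lemma, that $\Gamma_k$ converges almost surely. Using also (22), the sequences $\delta_k,d_k,\Delta_k$ tend to zero almost surely. Hence $\|z_k-z^*\|$ converges, and we finish as in the proof of Theorem 3.1. ∎

## References

1. Alacaoglu, A., Böhm, A., Malitsky, Y.: Beyond the golden ratio for variational inequality algorithms. J. Mach. Learn. Res. **24** (2023)
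2. Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. In: Conference on Learning Theory, pp. 778–816 (2022)
3. Alacaoglu, A., Malitsky, Y., Cevher, V.: Forward-reflected-backward method with variance reduction. Comput. Optim. Appl. **80**, 321–346 (2021)
4. Alizadeh, Z., Yazdandoost Hamedani, E., Jalilzadeh, A.: Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735 (2024)
5. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. In: Advances in Neural Information Processing Systems (2019)
6. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**, 1221–1248 (2015)
7. Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In: Advances in Neural Information Processing Systems (2014)
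8. Diakonikolas, J.: A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv preprint (2024)
9. Han, Y., Xie, G., Zhang, Z.: Lower complexity bounds of finite-sum optimization problems: The results and construction. J. Mach. Learn. Res. **25**(2), 1–86 (2024)
10. Kovalev, D., Horváth, S., Richtárik, P.: Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In: Algorithmic Learning Theory, pp. 451–467 (2020)
11. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
12. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
13. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
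14. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. **19**, 1574–1609 (2009)
15. Nesterov, Y.: Dual extrapolation and its applications to solving variational inequalities and related problems. Math. Program. **109**, 319–344 (2007)
16. Pichugin, A., Pechin, M., Beznosikov, A., Novitskii, V., Gasnikov, A.: Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728 (2024)
17. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257 (1971)
18. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)
19. Syrgkanis, V., Agarwal, A., Luo, H., Schapire, R.E.: Fast convergence of regularized learning in games. In: Advances in Neural Information Processing Systems (2015)
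20. Tran-Dinh, Q.: Variance-reduced forward-reflected-backward splitting methods for nonmonotone generalized equations. In: International Conference on Machine Learning (2025)
21. Tran-Dinh, Q., Nguyen-Trung, N.: Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576 (2026)
22. Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)
23. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
24. Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
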